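# Bubble Collapse and Ergodicity: A Direct Approach to the Stochastic Nonlinear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series can pass through explosive episodes and still be stable, provided that the episodes end. Yang, Li and Zhang (2024) show that their stochastic nonlinear autoregressive model for bubbles has a unique strictly stationary solution, which is nonanticipative and geometrically ergodic. Their proof uses a drift criterion for Markov chains, and it needs innovations with a positive density and a logarithmic moment. This paper proves the theorem in two short paragraphs, by solving the model equation forward from the most recent collapse. The argument is an elementary instance of coupling from the past. It uses no Markov chain theory and no condition on the innovation distribution. Further, the resulting bound in total variation is shown to be exact. Finally, the density assumption is also removed from the asymptotic theory of the quasi-maximum likelihood estimator.

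## 1 Introduction

Asset prices sometimes rise explosively, crash, and later rise again. A stationary model of such bubbles has to reconcile local explosion with stability in the long run, and proving that it does so is the first step toward statistical inference.

Blanchard and Watson (1982) describe a bubble that grows at a fixed rate until a random burst, and Evans (1991) studies bubbles that collapse repeatedly. A linear autoregression of the Blanchard–Watson type is analyzed by Johansen and Lange (2013). Other stationary descriptions include the noncausal models of Gouriéroux and Zakoïan (2017). More recently, Yang, Li and Zhang (2024), hereafter YLZ, propose the stochastic nonlinear autoregressive (SNAR) model

$$
y_t=s_t\phi_0|y_{t-1}|+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}
$$

Here $\phi_0\in\mathbb R$, the real innovations $\{\varepsilon_t\}$ are independent and identically distributed (i.i.d.), and $\{s_t\}$ is an i.i.d. $\{0,1\}$-valued sequence, independent of $\{\varepsilon_t\}$, with $\mathbb P(s_t=1)=p_0\in[0,1)$. We call $t$ a *collapse time* if $s_t=0$.

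The main theorem of YLZ, on which their inference rests, is their Theorem 1. It assumes that $\varepsilon_1$ has an everywhere positive density and that $\mathbb E\log^+|\varepsilon_1|<\infty$. It concludes that (1) has a unique strictly stationary solution, which is nonanticipative and geometrically ergodic. The proof checks the Feller property, irreducibility, aperiodicity and a drift inequality for $\log(1+|x|)$, and then applies a theorem of Meyn and Tweedie (1993). Uniqueness is deduced separately from $\mathbb E\log|s_t\phi_0|=-\infty$.

This paper makes three contributions.

First, we obtain all of these conclusions, without either assumption, from one observation: at a collapse time, equation (1) reads $y_t=\varepsilon_t$. The solution can therefore be written down after finitely many steps, and any two paths driven by the same noise meet at their first collapse.

The idea behind this is classical. Comparing two paths until they meet goes back to Doeblin (1938). Building a stationary solution from events that erase the past is the renovation method of Borovkov and Foss (1992) and the coupling from the past of Propp and Wilson (1996); see also Foss and Tweedie (1998) and Murdoch and Green (1998). The closest results we know concern Markov processes with restart, studied by Avrachenkov, Piunovskiy and Zhang (2018, Section 2.1) in discrete time and by Wang et al. (2021, Section 4.2) in continuous time. Our point is that model (1) supplies the coupling itself, so that none of the general theory is needed. Remark 1 compares the arguments.

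Second, we show that our bound on the distance to stationarity is exact. We also recover the weighted convergence that a drift inequality would give, so nothing is lost by avoiding one.

Third, we show that the quasi-maximum likelihood estimator (QMLE) is strongly consistent and asymptotically normal when the innovations have no density. This extends Theorems 2 and 3 of YLZ.

Section 2 states the main theorem and its complements, Section 3 treats the QMLE, and Section 4 closes the paper. The proofs are in the Appendix. Section A.1 contains the entire proof of the main theorem.

## 2 Stationarity and Ergodicity of the SNAR Model

A solution of (1) is *nonanticipative* if $y_t$ is measurable with respect to $\mathcal F_t=\sigma(s_j,\varepsilon_j:j\le t)$ for every $t$. For $x\in\mathbb R$, let $\{y_t^x:t\ge0\}$ follow recursion (1) from $y_0^x=x$. Then $\mathbf P^n(x,B)=\mathbb P(y_n^x\in B)$ is the $n$-step transition probability of the model. Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, the supremum being over Borel sets. A stationary solution with marginal law $\pi$ is *geometrically ergodic* if there is a $\rho\in(0,1)$ such that $\rho^{-n}\|\mathbf P^n(x,\cdot)-\pi\|\to0$ for every $x$.

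Let $\tau_t=\inf\{k\ge0:s_{t-k}=0\}$ be the time elapsed since the last collapse. The value of a bubble after $k$ uninterrupted steps is given by the functions

$$
h_0(e_0)=e_0,\qquad h_k(e_0,\dots,e_k)=\phi_0|h_{k-1}(e_0,\dots,e_{k-1})|+e_k. \tag{2}
$$

**Theorem 1.** *Let $\phi_0\in\mathbb R$ and $0\le p_0<1$, and let $\varepsilon_1$ have any distribution on $\mathbb R$. Up to a null set, model (1) has exactly one solution, namely*

$$
y_t=h_{\tau_t}(\varepsilon_{t-\tau_t},\dots,\varepsilon_t),\qquad t\in\mathbb Z. \tag{3}
$$

*This solution is strictly stationary and nonanticipative, and its marginal law $\pi$ satisfies*

$$
\sup_{x\in\mathbb R}\|\mathbf P^n(x,\cdot)-\pi\|\le p_0^n,\qquad n\ge1. \tag{4}
$$

*In particular, it is geometrically ergodic.*

Theorem 1 contains Theorem 1 of YLZ. In addition, uniqueness holds among all solutions, stationary or not, and the convergence is uniform in the starting point.

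**Remark 1.** The shortest route to the theorem that we can assemble from the literature has two parts.

The first part uses Doeblin's condition $\mathbf P(x,B)\ge(1-p_0)\mathbb P(\varepsilon_1\in B)$. For such kernels, Avrachenkov, Piunovskiy and Zhang (2018, Proposition 2.1 and Corollary 2.1) write the invariant law as a series, check its invariance, find $\mathbf P^n$ by induction, and subtract the two expressions. This gives (4), so the bound itself is not new. However, it is a statement about distributions only.

The second part must then produce a nonanticipative solution driven by the given noise and prove that it is unique. This is usually done by showing that backward iterates converge, either through contraction on average (Bougerol, 1993) or through a renovation theorem (Borovkov and Foss, 1992).

In Section A.1, formula (3) does the work of both parts. There is no limit of iterates to construct, no invariance equation to verify and no power of the kernel to compute.

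The next result shows that (4) cannot be improved, and that the logarithmic moment matters only for unbounded test functions. Put $V(x)=\log(1+|x|)$ and $\kappa=\mathbb E\log(1+|\phi_0|+|\varepsilon_1|)$.

**Proposition 1.** *Let $\{y_t\}$ be the solution (3), and let $n\ge1$.*

*(i) If $\phi_0\ne0$, then equality holds in (4).*

*(ii) If $\mathbb E\log^+|\varepsilon_1|<\infty$, then $\mathbb EV(y_0)\le\kappa/(1-p_0)<\infty$. Moreover, for every $x$ and every measurable $g$ with $|g|\le1+V$,*

$$
|\mathbb Eg(y_n^x)-\mathbb Eg(y_0)|\le p_0^n\Big\{2+V(x)+\frac{\kappa}{1-p_0}+2n\kappa\Big\}.
$$

For each $\rho\in(p_0,1)$, the last bound is at most a constant times $\rho^n\{1+V(x)\}$. Thus, under the moment condition of YLZ, geometric ergodicity also holds in the norm weighted by their drift function.

**Remark 2.** The proof of Theorem 1 does not use the form of the map $x\mapsto\phi_0|x|$, which may be replaced by any measurable function. It also applies when $\{(s_t,\varepsilon_t)\}$ is merely strictly stationary with $\delta_n:=\mathbb P(s_1=\dots=s_n=1)\to0$. The law of $y_n^x$ is then within $\delta_n$ of $\pi$. For example, let $\{s_t\}$ be a stationary Markov chain independent of $\{\varepsilon_t\}$, an extension suggested by YLZ. If $p_{11}=\mathbb P(s_2=1\mid s_1=1)<1$, the condition holds with $\delta_n=\mathbb P(s_1=1)p_{11}^{n-1}$.

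## 3 Quasi-Maximum Likelihood Estimation without a Density

Since Theorem 1 needs no density, one may ask whether estimation does. Let $y_0,\dots,y_n$ be observed from (3). Write $\theta=(\phi,p,\sigma^2)'$, with true value $\theta_0=(\phi_0,p_0,\sigma_0^2)'$, and put

$$
m_t(\theta)=p\phi|y_{t-1}|,\qquad q_t(\theta)=p(1-p)\phi^2y_{t-1}^2+\sigma^2.
$$

The QMLE $\widehat\theta_n$ is a measurable minimizer over $\Theta$ of

$$
L_n(\theta)=\sum_{t=1}^n\ell_t(\theta),\qquad \ell_t(\theta)=\log q_t(\theta)+\frac{\{y_t-m_t(\theta)\}^2}{q_t(\theta)}.
$$

**Assumption 1.** *$\mathbb E\varepsilon_1=0$ and $\mathbb E\varepsilon_1^2=\sigma_0^2<\infty$.*

**Assumption 2.** *$\theta_0\in\Theta$, and $\Theta$ is compact and contained in $U=\{\theta:\phi\ne0,\ 0<p<1,\ \sigma^2>0\}$.*

We omit the argument $\theta$ when it equals $\theta_0$, write $\nabla$ for the gradient in $\theta$, and set

$$
u_t=\frac{y_t-m_t}{\sqrt{q_t}},\qquad a_t=\frac{\nabla q_t}{q_t},\qquad b_t=\frac{\nabla m_t}{\sqrt{q_t}},\qquad \zeta_t=(1-u_t^2)a_t-2u_tb_t.
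$$

**Theorem 2.** *Under Assumptions 1 and 2, $\widehat\theta_n\to\theta_0$ almost surely. If also $\mathbb E\varepsilon_1^4<\infty$ and $\theta_0$ lies in the interior of $\Theta$, then*

$$
\sqrt n(\widehat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal J^{-1}\mathcal I\mathcal J^{-1}),
$$

*where $\mathcal I=\mathbb E(\zeta_t\zeta_t')$, and $\mathcal J=\mathbb E(a_ta_t'+2b_tb_t')$ is positive definite.*

**Remark 3.** The matrices $\mathcal I$ and $\mathcal J$ are the variance of the score and the expected Hessian, so they are those of Theorem 3 of YLZ. The proof follows the usual quasi-likelihood scheme, as do YLZ and, for the double autoregression, Ling (2004). Once Theorem 1 is available, a density would serve only to ensure that $y_t^2$ is not constant. The collapses already ensure this.

## 4 Conclusions

The stability of the SNAR model comes entirely from its collapses. Solving the equation from the latest collapse gives existence, uniqueness, nonanticipativity and stationarity. Waiting for the next collapse gives geometric ergodicity with the exact worst-case bound $p_0^n$. The innovation distribution plays no role in either step.

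The argument does require that a collapse erase the past completely. If a burst removed only a fraction of the bubble, paths would no longer meet automatically, and drift or contraction methods would again be the natural tools.

## Appendix A Technical Proofs

### A.1 Proof of Theorem 1

Since $\mathbb P(\tau_t\ge n)=p_0^n\to0$, almost surely every $\tau_t$ is finite. We work on this event, and read (3) as $0$ when $\tau_t=\infty$. At time $j=t-\tau_t$, equation (1) says $y_j=\varepsilon_j$. At times $t-\tau_t<j\le t$, it says $y_j=\phi_0|y_{j-1}|+\varepsilon_j$. So every solution is given by (3). Conversely, (3) solves (1): if $s_t=0$, then $\tau_t=0$ and $y_t=\varepsilon_t$; if $s_t=1$, then $\tau_t=\tau_{t-1}+1$ and (2) gives $y_t=\phi_0|y_{t-1}|+\varepsilon_t$. Formula (3) applies one measurable function, the same for every $t$, to the i.i.d. sequence $\{(s_{t-j},\varepsilon_{t-j}):j\ge0\}$. Hence the solution is nonanticipative and strictly stationary.

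If $s_k=0$ for some $1\le k\le n$, then $y_k^x=\varepsilon_k=y_k$, and therefore $y_n^x=y_n$. Since $y_n$ has law $\pi$, for every $x$ and every Borel set $B$,

$$
|\mathbf P^n(x,B)-\pi(B)|\le\mathbb P(y_n^x\ne y_n)\le\mathbb P(s_1=\dots=s_n=1)=p_0^n.\qquad\square
$$

### A.2 Proof of Proposition 1

Let $E_n=\{s_1=\dots=s_n=1\}$, and recall that $y_n^x=y_n$ outside $E_n$.

(i) On $E_n$ we have $|y_t^x|\ge|\phi_0||y_{t-1}^x|-|\varepsilon_t|$ for $1\le t\le n$, so $|y_n^x|\to\infty$ as $x\to\infty$. For $B=[-c,c]$, bounded convergence gives

$$
\pi(B)-\mathbf P^n(x,B)=\mathbb P(E_n,|y_n|\le c)-\mathbb P(E_n,|y_n^x|\le c)\longrightarrow\mathbb P(E_n,|y_n|\le c)
$$

as $x\to\infty$. Letting $c\to\infty$ shows that the supremum in (4) is at least $p_0^n$.

(ii) Put $\xi_t=\log(1+|\phi_0|+|\varepsilon_t|)$, which has mean $\kappa<\infty$. Because

$$
1+|\phi_0||x|+|\varepsilon_t|\le(1+|x|)(1+|\phi_0|+|\varepsilon_t|),
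$$

the step of (1) at time $t$ increases $V$ by at most $\xi_t$. Also $V(\varepsilon_t)\le\xi_t$. Thus (3) gives $V(y_0)\le\sum_{j\ge0}\xi_{-j}I(\tau_0\ge j)$, where $I(\cdot)$ is the indicator. By independence, the right side has mean $\kappa\sum_{j\ge0}p_0^j=\kappa/(1-p_0)$. In the same way,

$$
|g(y_n^x)-g(y_n)|\le I(E_n)\Big\{2+V(x)+V(y_0)+2\sum_{t=1}^n\xi_t\Big\}.
$$

The event $E_n$ is independent of $(y_0,\varepsilon_1,\dots,\varepsilon_n)$, so taking expectations gives the claim. $\square$

### A.3 Proof of Theorem 2

We use three standard results.

- **(a)** A fixed measurable function of the shifts of an i.i.d. sequence is stationary and ergodic (Billingsley, 1995, Theorem 36.4).
- **(b)** If $\{g_t\}$ is a stationary ergodic sequence of continuous random functions on a compact set $\Theta$, and $\mathbb E\sup_\Theta|g_1|<\infty$, then $\sup_\Theta|n^{-1}\sum_{t=1}^ng_t-\mathbb Eg_1|\to0$ almost surely (Ranga Rao, 1962).
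- **(c)** If $\{d_t\}$ is a stationary, ergodic, square-integrable sequence of vector martingale differences, then $n^{-1/2}\sum_{t=1}^nd_t\xrightarrow{d}\mathcal N(0,\mathbb Ed_1d_1')$ (Billingsley, 1961, with the Cramér–Wold device).

By (3) and (a), every sequence below that is a fixed function of $(y_{t-1},y_t)$ is stationary and ergodic.

First, we bound the criterion and its derivatives. Put $w_t=(1+y_{t-1}^2)^{1/2}$, $r_t=|y_{t-1}|/w_t\in[0,1]$ and $Y_t=y_t/w_t$, so that $|Y_t|\le|\phi_0|+|\varepsilon_t|$. Then

$$
\widetilde\ell_t(\theta):=\ell_t(\theta)-\log w_t^2=\log D(\theta,r_t)+\frac{(Y_t-p\phi r_t)^2}{D(\theta,r_t)},
$$

where $D(\theta,r)=p(1-p)\phi^2r^2+\sigma^2(1-r^2)$ is positive on $U\times[0,1]$. This is a quadratic in $Y_t$ whose coefficients are smooth in $(\theta,r_t)$. By compactness, $\widetilde\ell_t$ and its first two derivatives in $\theta$ are bounded on $\Theta$ by $C(1+\varepsilon_t^2)$ for a constant $C$. So (b) applies to $\widetilde\ell_t$ and to $\nabla^2\ell_t$, and their means are continuous in $\theta$.

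Second, $y_t^2$ is not almost surely constant. Suppose that $y_t^2=c$. The event $\{s_t=0\}$ has positive probability and is independent of $\varepsilon_t$, so $\varepsilon_t^2=c$ almost surely, and $c=\sigma_0^2>0$. Squaring (1) and taking expectations gives $c=p_0\phi_0^2c+c$, which is impossible. Consequently, $1$ and $y_t^2$ are linearly independent as random variables, and $|y_t|$ is not almost surely zero.

Third, we prove consistency. Let $\psi(\theta)=(pφ,\ p(1-p)\phi^2,\ \sigma^2)'$, so that $m_t(\theta)=\psi_1|y_{t-1}|$ and $q_t(\theta)=\psi_2y_{t-1}^2+\psi_3$. The map $\psi$ has the smooth left inverse

$$
\phi=\psi_1+\psi_2/\psi_1,\qquad p=\psi_1^2/(\psi_1^2+\psi_2),\qquad \sigma^2=\psi_3.
$$

Hence $\psi$ is injective on $U$ and has a nonsingular Jacobian $\dot\psi$. Given $\mathcal F_{t-1}$, the variable $y_t$ has mean $m_t$ and variance $q_t$. Therefore

$$
\mathbb E\widetilde\ell_t(\theta)-\mathbb E\widetilde\ell_t(\theta_0)=\mathbb E\Big[\log\frac{q_t(\theta)}{q_t}+\frac{q_t}{q_t(\theta)}-1+\frac{\{m_t(\theta)-m_t\}^2}{q_t(\theta)}\Big].
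$$

We have $\log z+1/z-1\ge0$ for $z>0$, with equality only at $z=1$. So the right side is nonnegative, and it vanishes only if $q_t(\theta)=q_t$ and $m_t(\theta)=m_t$ almost surely. By the second step this forces $\psi(\theta)=\psi(\theta_0)$, that is, $\theta=\theta_0$. Thus $n^{-1}\sum_{t=1}^n\widetilde\ell_t$, which $\widehat\theta_n$ minimizes, converges almost surely and uniformly on the compact set $\Theta$ to a continuous function whose only minimizer is $\theta_0$. It follows that $\widehat\theta_n\to\theta_0$ almost surely.

Finally, we prove asymptotic normality. With $e_t(\theta)=y_t-m_t(\theta)$,

$$
\nabla\ell_t(\theta)=\{q_t(\theta)-e_t(\theta)^2\}\frac{\nabla q_t(\theta)}{q_t(\theta)^2}-2e_t(\theta)\frac{\nabla m_t(\theta)}{q_t(\theta)}.
$$

At $\theta_0$, both $e_t$ and $q_t-e_t^2$ have mean zero given $\mathcal F_{t-1}$. So $\nabla\ell_t=\zeta_t$ is a martingale difference. It is square integrable by the first step and $\mathbb E\varepsilon_1^4<\infty$, and (c) gives $n^{-1/2}\nabla L_n(\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I)$.

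Differentiating once more shows that $\nabla^2\ell_t$ equals $a_ta_t'+2b_tb_t'$ plus $\mathcal F_{t-1}$-measurable multiples of $e_t$ and $q_t-e_t^2$. Hence $\mathbb E\nabla^2\ell_t=\mathcal J$. Suppose that $\alpha'\mathcal J\alpha=0$, and put $\beta=\dot\psi(\theta_0)\alpha$. Then $\beta_1|y_{t-1}|=0$ and $\beta_2y_{t-1}^2+\beta_3=0$ almost surely. The second step gives $\beta=0$, and so $\alpha=0$. Thus $\mathcal J$ is positive definite.

Almost surely, $\widehat\theta_n$ eventually lies in an open ball around $\theta_0$ contained in $\Theta$. Then $\nabla L_n(\widehat\theta_n)=0$, so

$$
0=\frac{\nabla L_n(\theta_0)}{\sqrt n}+H_n\sqrt n(\widehat\theta_n-\theta_0),\qquad H_n=\frac1n\int_0^1\nabla^2L_n\big(\theta_0+\lambda(\widehat\theta_n-\theta_0)\big)\,d\lambda.
$$

The first step and consistency give $H_n\to\mathcal J$ almost surely, and Slutsky's lemma finishes the proof. $\square$
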